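# Minimax-Optimal Partitions for Neural Network Robustness Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much of the error in the linear programming (LP) relaxation of a ReLU network can be removed by dividing the input set into $p$ parts. For one-layer networks with $d$ inputs and $n$ neurons, we determine the best worst-case error over all partitions, up to absolute constants. With $r=p^{1/d}$, the normalized error is of order
$$r^{-2}\sqrt{\min\{d,\ r^2,\ \log(e+n/(dr))\}}$$
until $r$ reaches the order of $n/d$, where it drops to zero. The lower bound holds already on the $\ell_\infty$-ball, where an explicit two-level grid attains the optimal width-independent rate. For networks of any depth, we prove a width-independent bound with the same optimal exponent $2/d$. In contrast, repeatedly applying the previously derived optimal two-part split can leave a constant error for arbitrarily large $p$, even with two inputs.

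## I. Introduction

A neural network used in a safety-critical system must return safe outputs on a whole set of uncertain inputs. A standard way to certify this is to replace each ReLU by its convex envelope and solve an LP [3], [4]. When the relaxation is too loose to give a certificate, the input set is divided and one LP is solved per part. Branch-and-bound verifiers are built on this principle [5]–[7], and the number of parts largely determines their cost.

### A. Guarantees for Partition-Based Certification

The closest work is that of Anderson, Ma, Li, and Sojoudi [1]. For one-layer networks, they bound the relaxation error by a sum with one term per neuron. Their main theorem states that, among two-part splits along a neuron's hyperplane, this bound is minimized by splitting the neuron with the largest term. If the $n$ terms are equal, their $2^k$-part extension multiplies the bound by $1-k/n$, so the gain disappears for wide networks. They also give a bound linear in the diameter of the parts, with an unspecified constant. This corresponds to the rate $p^{-1/d}$.

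The journal version [2] adds an NP-hardness result, a semidefinite analogue, and a multi-layer heuristic. Mao, Zhang, and Vechev [8] compare the numbers of parts that different relaxations need in order to be exact. We are not aware of earlier matching upper and lower bounds on the error attainable with $p$ parts.

In geometry, cuttings [9] control the number of hyperplanes that cross each part, with constants depending on $d$. The exponent $2/d$ is classical for approximating a single convex body [10], and Arya, da Fonseca, and Mount [11] obtain it for coverings with only a $2^{O(d)}$ overhead. The LP, however, pays for each neuron separately. This produces the square-root factor above, which we show to be unavoidable.

### B. Contributions

1. We replace the two-part, neuron-aligned optimality theorem of [1] with a minimax theorem over all partitions, sharp in $n$, $d$, and $p$ simultaneously (Theorem 1 and Corollary 1). Its lower bound concerns the true relaxation error.
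2. For boxes, we give an explicit partition with at most $4d$ inequalities per part that is optimal when the width is unrestricted (Proposition 1).
3. We prove the rate $p^{-2/d}$ at every depth (Theorem 2).

### C. Organization

Sections II and III fix the notation and the problem. Section IV develops the tools, and Section V proves the main results. Section VI compares them with the rule of [1] on an example, and Section VII concludes.

## II. Notations

We write $t_+=\operatorname{ReLU}(t)$. The letter $C$ denotes an absolute constant that may change between occurrences. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. A convex body $\mathcal B$ is *symmetric* if $\mathcal B=-\mathcal B$. Its norm, support function, and polar are then $\|\cdot\|_{\mathcal B}$, $h_{\mathcal B}$, and $\mathcal B^\circ$. The Euclidean unit ball has volume $\omega_d\le(2\pi e/d)^{d/2}$.

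We use the following published facts, where $\mathcal B\subseteq\mathbb R^d$ is a symmetric convex body.

- **(F1)** Milman's theorem [18]: after an invertible linear map of $\mathcal B$, each of $\mathcal B$ and $[-1,1]^d$ is covered by $C^d$ translates of the other. (The usual statement has the ball of radius $\sqrt d$, which is in this same relation to the cube.)
- **(F2)** The Blaschke–Santaló inequality [18]: $\operatorname{vol}\mathcal B\cdot\operatorname{vol}\mathcal B^\circ\le\omega_d^2$.
- **(F3)** Under a centered Gaussian measure, an intersection of closed symmetric convex sets has measure at least the product of their measures [19]. Translating $\mathcal B$, or increasing the covariance, does not increase the measure of $\mathcal B$ [20].
- **(F4)** For a seminorm $h$ and uniform $\chi\in\{\pm1\}^d$, we have $\mathbb Eh(\chi)^2\le2(\mathbb Eh(\chi))^2$ [21].
- **(F5)** Marginals of log-concave distributions are log-concave. A centered real log-concave variable $Z$ of variance $\sigma^2>0$ has density at most $1/\sigma$, and satisfies $\mathbb P(Z\ge0)\ge1/e$ and $\mathbb EZ^4\lesssim\sigma^4$ [22].

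## III. Problem Statement

### A. Network Description

A $K$-layer network $f$ maps $x=x^{[0]}\in\mathbb R^d$ to $z=x^{[K]}$ through
$$\hat z^{[k]}=W^{[k-1]}x^{[k-1]}+b^{[k-1]},\qquad x^{[k]}=(\hat z^{[k]})_+ .$$
For $K=1$, we write $\hat z_i(x)=w_i^\top x+b_i$ for $i=1,\dots,n$. The input set $\mathcal X\subseteq\mathbb R^d$ is a full-dimensional compact convex polytope. Given a cost vector $c$, certification requires an upper bound on $f^*(\mathcal X)=\max_{x\in\mathcal X}c^\top f(x)$.

### B. Partitioned Relaxation

Let $\mathcal P\subseteq\mathcal X$ be compact and convex, and let $[l,u]$ be the exact range of a given preactivation over $\mathcal P$. The relaxation allows that neuron's preactivation–activation pair to lie anywhere in the convex hull of the ReLU graph over $[l,u]$. The neuron is *unstable* if $l<0<u$. Let $\hat f^*(\mathcal P)$ be the maximum of $c^\top z$ over $x\in\mathcal P$ under these constraints. An arbitrary set is relaxed through its closed convex hull.

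**Definition 1** (Optimal partitioned error). Let
$$\Delta_p=\inf\ \max_j\hat f^*(\mathcal X^{(j)})-f^*(\mathcal X),$$
where the infimum is over all partitions $\{\mathcal X^{(j)}\}$ of $\mathcal X$ into at most $p$ sets.

The value $\hat f^*$ is monotone under inclusion. A cover of $\mathcal X$ by $p$ subpolytopes therefore bounds $\Delta_p$, by assigning each point to the first polytope containing it. All our upper bounds come from such covers, so each certificate consists of at most $p$ LPs.

### C. The Minimax Problem

For $K=1$, let $\mathcal U$ be the set of neurons that have $c_i>0$ and are unstable on $\mathcal X$. With the ranges taken over $\mathcal X$, we measure the size of an instance by
$$V=\sum_{i\in\mathcal U}c_i(u_i-l_i).$$
The unpartitioned error bound of [1] is at most $V/4$, with equality when $l=-u$.

**Definition 2** (Minimax error). Let $E(n,d,p)$ be the supremum of $\Delta_p/V$ over all one-layer networks with $d$ inputs and $n$ neurons, all $c$, and all $\mathcal X$, subject to $V>0$.

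Given a resolution $R\ge1$, put $\mathcal D=(\mathcal X-\mathcal X)/R$. Replacing $(w_i,b_i,c_i)$ by $(tw_i,tb_i,c_i/t)$ with $t>0$ changes neither $V$ nor any optimal value. In the one-layer upper bounds we may thus assume that
$$h_{\mathcal D}(w_i)=1,\quad c_i=\frac VR\mu_i\quad(i\in\mathcal U),\qquad\sum_{i\in\mathcal U}\mu_i=1.\tag{1}$$

## IV. Properties of Partitioned Relaxations

### A. Error on a Single Part

The first lemma is essentially [1, Theorem 1], without its assumption of a common optimizer.

**Lemma 1** (Local error). *Let $K=1$, and let $[l_i,u_i]$ be the ranges over a compact convex $\mathcal P\subseteq\mathcal X$. Put $\gamma_i=u_i|l_i|/(u_i-l_i)$ for neurons unstable on $\mathcal P$, and $\gamma_i=0$ otherwise. Then*
$$\hat f^*(\mathcal P)-f^*(\mathcal X)\le\sum_{i\in\mathcal U}c_i\gamma_i .$$
*Moreover, $\gamma_i\le(u_i-l_i)/4$. If $\mathcal P\subseteq x+\mathcal B$ with $\mathcal B$ symmetric, then $\gamma_i\le(h_{\mathcal B}(w_i)-|\hat z_i(x)|)_+$.*

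*Proof.* Every feasible pair $(y,z)$ satisfies $0\le z_i-\hat z_i(y)_+\le\gamma_i$. Multiply by $c_i$, sum, and use $c^\top f(y)\le f^*(\mathcal X)$. The remaining claims follow from the AM–GM inequality and from $\gamma_i\le(\min\{u_i,-l_i\})_+$. ∎

### B. Counting Parts of Varying Shape

The next lemma abstracts the usual packing argument for Macbeath regions; see [11].

**Lemma 2** (Covering bound). *Let $\kappa\ge1$, and assign a symmetric convex body $\mathcal B(x)$ to each $x\in\mathbb R^d$, so that*
$$\kappa^{-1}\mathcal B(x)\subseteq\mathcal B(y)\subseteq\kappa\mathcal B(x)\quad\text{whenever }y\in x+\mathcal B(x).$$
*Let $\mathcal Y$ be a measurable set containing $x+\mathcal B(x)$ for all $x\in\mathcal X$, and let $g(y)\ge1/\operatorname{vol}\mathcal B(y)$ be integrable on $\mathcal Y$. Then $\mathcal X$ is covered by at most $(2\kappa^3)^d\int_{\mathcal Y}g$ sets $x+\mathcal B(x)$ with $x\in\mathcal X$.*

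*Proof.* Let $\theta=1/(2\kappa^2)$. The integral of $g$ over $x+\theta\mathcal B(x)$ is at least $(\theta/\kappa)^d$. Hence a disjoint family of such sets, centered in $\mathcal X$, has at most the stated size. Take a maximal family, with centers $x_j$.

For $x\in\mathcal X$, the set $x+\theta\mathcal B(x)$ meets some $x_j+\theta\mathcal B(x_j)$. Comparing at a common point gives $\mathcal B(x)\subseteq\kappa^2\mathcal B(x_j)$. Therefore $x-x_j\in\theta(1+\kappa^2)\mathcal B(x_j)\subseteq\mathcal B(x_j)$. ∎

The set $\mathcal X+\mathcal D$ lies in a translate of $2R\mathcal D$. Taking $\mathcal B\equiv\mathcal D$ shows that $(4R)^d$ translates of $\mathcal D$ cover $\mathcal X$. By Lemma 1 and (1), we obtain the first-order bound
$$\Delta_p\le V/R\qquad\text{for }p\ge(4R)^d.\tag{2}$$

To improve on (2), we let the shape of a part depend on a matrix $A(x)$. The next lemma bounds the resulting integral by one-dimensional integrals.

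**Lemma 3** (Determinant bound). *Let $A(x)=(I+\sum_i\alpha_i(x)w_iw_i^\top)^{-1}$ with measurable $\alpha_i\ge0$, and let $\sigma_i(x)^2=w_i^\top A(x)w_i$. Suppose that $\alpha_i(x)\sigma_i(x)\le\varphi_i(\hat z_i(x))$ for integrable functions $\varphi_i\colon\mathbb R\to[0,\infty]$. Then every axis-parallel cube $\mathcal Q$ of side $s$ satisfies*
$$\int_{\mathcal Q}(\det A)^{-1/2}\le\Big(\frac ed\Big)^d\Big(ds+\sum_i\int_{\mathbb R}\varphi_i\Big)^d .$$

*Proof.* Treat the $d$ coordinate functions as additional preactivations with $\alpha=1$. Since $A\preceq I$, they satisfy the hypothesis on $\mathcal Q$, with $\varphi$ the indicator of an interval of length $s$.

For a $d$-element subset $S$ of the enlarged index set, let $W_S$ be the matrix with rows $w_i^\top$, $i\in S$. The Cauchy–Binet formula and Hadamard's inequality give
$$(\det A)^{-1}=\sum_S(\det W_S)^2\prod_{i\in S}\alpha_i,\qquad|\det W_S|(\det A)^{1/2}\le\prod_{i\in S}\sigma_i .$$
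Consequently, on $\mathcal Q$,
$$(\det A(x))^{-1/2}\le\sum_{S:\,\det W_S\ne0}|\det W_S|\prod_{i\in S}\varphi_i(\hat z_i(x)).$$
By a change of variables, the term indexed by $S$ integrates over $\mathbb R^d$ to $\prod_{i\in S}\int\varphi_i$. These products sum to at most $(\sum_i\int\varphi_i)^d/d!$, where $i$ runs over the enlarged index set. Finally, $d!\ge(d/e)^d$. ∎

### C. Choosing the Shapes

Our matrices solve a regularized Lewis-weight equation, and the contraction argument follows Cohen and Peng [12]. On positive definite matrices we use the Thompson metric
$$\vartheta(A,A')=\min\{\log\kappa:\kappa^{-1}A\preceq A'\preceq\kappa A\},$$
which is complete [13].

**Lemma 4** (Fixed point). *Let $0<q<1$ and $w_i\ne0$. Let $\alpha_i\colon(0,\infty)\to[0,\infty)$ be nonincreasing, with $t^q\alpha_i(t)$ nondecreasing. Then the iterates of*
$$T(A)=\Big(I+\sum_i\alpha_i(w_i^\top Aw_i)\,w_iw_i^\top\Big)^{-1}$$
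*converge to a unique fixed point $A\preceq I$. With $\sigma_i^2=w_i^\top Aw_i$, it satisfies*
$$\sum_i\alpha_i(\sigma_i^2)\,\sigma_i^2\le d.\tag{3}$$
*If $T'$ is another such map, with fixed point $A'$, then $\vartheta(A,A')\le\vartheta(T(A),T'(A))/(1-q)$.*

*Proof.* The map $T$ preserves order, and $T(\kappa A)\preceq\kappa^qT(A)$ for $\kappa\ge1$. It is therefore a $q$-contraction for $\vartheta$. Multiplying $A^{-1}=T(A)^{-1}$ by $A$ and taking traces gives (3). The last claim follows from $\vartheta(A,A')\le\vartheta(T(A),T'(A))+q\,\vartheta(A,A')$. ∎

## V. Optimal Partitioning

### A. An Explicit Partition for Boxes

We begin with a construction that motivates the general one. It lays down a coarse grid, and then refines each cell by a second grid adapted to the neurons unstable there.

**Proposition 1** (Two-level grid). *Let $K=1$, let $\mathcal X$ be a box, and let $R$ be a positive integer. There is a partition into at most $(51R)^d$ convex parts, each described by at most $4d$ linear inequalities, with error at most*
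$$\frac V4\min\Big\{\frac1R,\frac{\sqrt d}{R^2}\Big\}.$$

*Proof.* Change coordinates so that $\mathcal X=[0,R]^d$. Then (1) gives $\|w_i\|_1=1$. For each unit cube $\mathcal Q$ of the integer grid, let $\mathcal U_{\mathcal Q}\subseteq\mathcal U$ be the neurons unstable on $\mathcal Q$. Apply Lemma 4 to these neurons with $\alpha_i(t)=dR\mu_i/\sqrt t$, obtaining $A$. Intersect $\mathcal Q$ with the tiles $A^{1/2}(m+[0,1)^d)$, $m\in\mathbb Z^d$. Shared faces of cubes are assigned by a half-open convention.

On each resulting part, the range of $\hat z_i$ has length at most $\min\{1,\sqrt d\,\sigma_i\}$. By (3), $\sum_{i\in\mathcal U_{\mathcal Q}}\mu_i\sigma_i\le1/R$. Lemma 1 now gives the error bound.

Since $A\preceq I$, the tiles meeting $\mathcal Q$ lie in a ball of radius $\frac32\sqrt d$, whose volume is at most $6.2^d$. There are thus at most $6.2^d(\det A)^{-1/2}$ of them. A neuron in $\mathcal U_{\mathcal Q}$ has $|\hat z_i|\le1$ on $\mathcal Q$, so Lemma 3 applies to the piecewise constant matrix $A$ with $\varphi_i=dR\mu_i\mathbf 1_{[-1,1]}$. The total number of parts is at most $6.2^d(3eR)^d\le(51R)^d$. ∎

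### B. Matching Upper and Lower Bounds

Letting $A$ vary from point to point handles every polytope, and it also captures the dependence on the width.

**Proposition 2** (Upper bound). *Let $K=1$, $R\ge1$, and $L=4\min\{d,\log(e+n/(dR))\}$. Then $\mathcal X$ is covered by at most $(CR)^d$ subpolytopes $\mathcal P$ with*
$$\hat f^*(\mathcal P)-f^*(\mathcal X)\le4V\sqrt L/R^2 .$$

*Proof.* Choose coordinates in which (F1) holds for $\mathcal D$, and assume (1). All indices range over $\mathcal U$. Put $\nu_i=\mu_i+1/n$ and $a_i(x)=|\hat z_i(x)|$. For each $x\in\mathbb R^d$, apply Lemma 4 with $q=2/3$ and
$$\alpha_i(x,t)=\frac{dR\sqrt L\,\nu_i\,e^{-a_i(x)}}{\big(a_i(x)+(Lt)^{1/3}\big)^2}.$$
The fixed point $A(x)$ is measurable, being a pointwise limit of continuous functions. Write $\rho_i=(L\sigma_i^2)^{1/3}$ and $s_i=a_i+\rho_i$. Then (3) reads
$$\sum_i\nu_ie^{-a_i}\frac{\rho_i^3}{s_i^2}\le\frac{\sqrt L}{R}.\tag{4}$$
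Define the polytopes
$$\mathcal B(x)=\tfrac12\{v\in\mathcal D:|w_i^\top v|\le s_i(x)\text{ for all }i\}.$$

*Error.* The quantity $(h_{\mathcal B(x)}(w_i)-a_i)_+$ vanishes unless $a_i<1/2$ and $a_i<\rho_i$. In that case it is at most $\rho_i/2\le4e^{-a_i}\rho_i^3/s_i^2$. By Lemma 1 and (4), the polytope $\mathcal X\cap(x+\mathcal B(x))$ has error at most $4V\sqrt L/R^2$.

*Slow variation.* Let $y\in x+\mathcal B(x)$. Then $|a_i(y)-a_i(x)|\le\frac12\min\{1,s_i(x)\}$, so
$$\tfrac12s_i(x)\le a_i(y)+\rho_i(x)\le\tfrac32s_i(x).$$
At $t=\sigma_i(x)^2$, the weights $\alpha_i(y,t)$ and $\alpha_i(x,t)$ therefore differ by a factor of at most $4\sqrt e<7$. Lemma 4 gives $\vartheta(A(x),A(y))\le3\log7$. Hence $\rho_i$ changes by a factor of at most $7$, and $s_i$ by a factor of at most $14$. The inclusions in Lemma 2 hold with $\kappa=14$.

*Volume.* We estimate volume through Gaussian measure, as Gluskin does in [14]. Let $G$ be centered Gaussian with covariance $A(x)\preceq I$. By (F1) and (F3), $\mathbb P(G\in\mathcal D)\ge C^{-d}$. Constraints with $s_i\ge1$ already hold on $\mathcal D$, so let $J=\{i:s_i<1\}$. We claim that
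$$\mathbb P\big(|w_i^\top G|\le s_i\text{ for all }i\in J\big)\ge e^{-2ed}.\tag{5}$$

Suppose first that $L=4d$. By Markov's inequality, $G^\top A^{-1}G\le L$ with probability at least $3/4$. On this event, $|w_i^\top G|\le\sqrt L\sigma_i=\rho_i^{3/2}\le s_i$ for all $i\in J$.

Otherwise, $e^{L/4}\ge n/(dR)$. For $i\in J$, put $t_i=s_i^2/\rho_i^3\ge1/\rho_i>1$. Since $L\ge4$,
$$\pi_i:=\mathbb P(|w_i^\top G|>s_i)\le e^{-Lt_i/2}\le e^{-L/2}/t_i .$$
Using (4) together with $\nu_i\ge1/n$, $a_i<1$, and $\sqrt L\le e^{L/4}$, we get
$$\sum_{i\in J}\pi_i\le e^{-L/2}\,\frac{en\sqrt L}{R}\le ed .$$
Each $\pi_i$ is below $1/2$, so $1-\pi_i\ge e^{-2\pi_i}$, and (F3) yields (5).

One more use of (F3) gives $\mathbb P(G\in2\mathcal B(x))\ge C^{-d}$. The density of $G$ is at most $(\det A)^{-1/2}$, so
$$1/\operatorname{vol}\mathcal B(x)\le C^d(\det A(x))^{-1/2}.$$

*Number of parts.* We have
$$\alpha_i\sigma_i=dR\nu_ie^{-a_i}\rho_i^{3/2}/s_i^2\le dR\nu_ie^{-a_i}a_i^{-1/2}.$$
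Thus Lemma 3 applies with $\varphi_i(t)=dR\nu_ie^{-|t|}|t|^{-1/2}$, and $\sum_i\int\varphi_i\le4\sqrt\pi\,dR$. By (F1), the set $\mathcal Y=\mathcal X+\mathcal D$ is covered by $C^d$ cubes of side $4R$. Hence $\int_{\mathcal Y}(\det A)^{-1/2}\le(CR)^d$, and Lemma 2 completes the proof. ∎

We next construct networks on which every partition has a comparable error.

**Proposition 3** (Lower bound). *Let $r=p^{1/d}$, and let $k$ be an integer with $1\le k\le\min\{d,r^2\}$. There is a one-layer instance on $\mathcal X=[-1,1]^d$, with at most $2250\cdot2^kdr$ neurons and $0<V\le2$, for which $\Delta_p\gtrsim\sqrt k/r^2$.*

*Proof.* For $j=1,\dots,d$, let $I_j=\{j,\dots,j+k-1\}$ modulo $d$. For $\chi\in\{\pm1\}^d$, let $w_j(\chi)$ equal $\chi/k$ on $I_j$ and zero elsewhere. Put
$$\beta=4/\sqrt k,\qquad m=\lceil560r\rceil,\qquad\tau=\beta/m .$$
There are $N=d2^k(2m+1)$ choices of an index $j$, a sign pattern on $I_j$, and an offset $b\in\tau\{-m,\dots,m\}$. For each choice, include two neurons with preactivation $w_j(\chi)^\top x-b$ and costs $1/N$ and $-1/N$. Then $c^\top f\equiv0$, and the bounds on $V$ and on the number of neurons hold.

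*Reduction to a symmetric body.* In any partition, some part has a closed convex hull $\mathcal P$ of volume at least $2^d/p$. By Fubini's theorem, the average of $\operatorname{vol}(\mathcal P\cap(2x-\mathcal P))$ over $x\in\mathcal P$ equals $2^{-d}\operatorname{vol}\mathcal P$. This classical identity shows that $\mathcal P$ contains a set $x+\mathcal B$, with $\mathcal B$ symmetric and $\operatorname{vol}\mathcal B\ge r^{-d}$. Write $h=h_{\mathcal B}$.

Consider a pair of neurons with weight vector $w$ and preactivation $y$ at $x$. Their range over $\mathcal P$ contains $y\pm h(w)$. The relaxation may therefore give the positive copy the value $\frac12[(y+h(w))_++(y-h(w))_+]$, and the negative copy the value $y_+$. Summing over pairs,
$$\hat f^*(\mathcal P)\ge\frac1{2N}\sum\big(h(w)-|w^\top x-b|\big)_+ .\tag{6}$$

*Average width.* Let $Z$ be uniform on $[-1,1]^d$. By (F2),
$$\mathbb P(h(Z)\le t)\le(t/2)^d\operatorname{vol}\mathcal B^\circ\le(\pi ert/d)^d .$$
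Taking $t=d/(2\pi er)$ gives $\mathbb Eh(Z)\ge d/(35r)$. Uniform signs $\chi$ can be coupled to $Z$ so that $\mathbb E[\chi\mid Z]=Z$, and hence $\mathbb Eh(\chi)\ge\mathbb Eh(Z)$. Since $\sum_jw_j(\chi)=\chi$, the numbers $\eta_j=\mathbb Eh(w_j(\chi))$ have average at least $1/(35r)$.

*Summing over offsets.* By (F4) and the Paley–Zygmund inequality, $h(w_j(\chi))\ge\eta_j/2$ with probability at least $1/8$. By Chebyshev's inequality, $|w_j(\chi)^\top x|>\beta$ with probability at most $1/16$. So with probability at least $1/16$, the first event occurs and the second does not.

If $|y|\le\beta$, then one side of $y$ contains at least $m$ offsets, the $i$th of which is within $i\tau$ of $y$. Therefore
$$\sum_b(t-|y-b|)_+\ge\Phi(t):=\sum_{i=1}^m(t-i\tau)_+ .$$
The function $\Phi$ is convex and nondecreasing. With $t_0=1/(70r)$, inequality (6) gives
$$\hat f^*(\mathcal P)\ge\frac1{32(2m+1)}\cdot\frac1d\sum_j\Phi(\eta_j/2)\ge\frac{\Phi(t_0)}{96m}.$$
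Our parameters satisfy $1\le t_0/(2\tau)\le m$, where the second inequality uses $k\le r^2$. Thus at least $t_0/(4\tau)$ terms of $\Phi(t_0)$ are at least $t_0/2$. We conclude that $\hat f^*(\mathcal P)\ge t_0^2/(768\beta)\gtrsim\sqrt k/r^2$, while $f^*(\mathcal X)=0$. ∎

Together, the two propositions give the main result.

**Theorem 1** (Optimal $p$-part partition). *Let $r=p^{1/d}$ and $\Lambda=\min\{d,\ r^2,\ \log(e+n/(dr))\}$.*

1. *For all $n$, $d$, and $p$, we have $E(n,d,p)\lesssim\sqrt\Lambda/r^2$.*
2. *If $n\ge4500\,dr$, then $E(n,d,p)\gtrsim\sqrt\Lambda/r^2$, even when $\mathcal X$ is restricted to be the cube.*
3. *If $\max\{n,d\}\le dr/e$, then $E(n,d,p)=0$.*

*Proof.* Let $C_1\ge4$ be a valid constant in Proposition 2. If $r\ge C_1$, take $R=r/C_1$ and use the better of (2) and Proposition 2. If $r<C_1$, Lemma 1 gives $E\le1/4\lesssim\sqrt\Lambda/r^2$. This proves the first claim.

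For the second, apply Proposition 3 with
$$k=\big\lfloor\min\{d,\ r^2,\ \log_2(n/(2250dr))\}\big\rfloor,$$
and add zero-cost neurons to reach width $n$. The hypothesis ensures that $k\ge1$ and $k\gtrsim\Lambda$.

For the third, the neurons' hyperplanes form at most $\sum_{i\le d}\binom ni\le(e\max\{n,d\}/d)^d\le p$ regions. As observed in [1], the relaxation is exact on each region. ∎

Expressed as a number of LPs, the result has no gap between the second and third regimes.

**Corollary 1** (Number of parts). *Let $n\ge d$ and $0<\epsilon\le1$, and put $M=\min\{d,\log(e+n\sqrt\epsilon/d)\}$. The least $p$ with $E(n,d,p)\le\epsilon$ satisfies*
$$p^{1/d}\asymp\min\Big\{\frac nd,\ \frac1\epsilon,\ \frac{M^{1/4}}{\sqrt\epsilon}\Big\}.$$

*Proof.* Let $r_*\ge1$ denote the minimum, and let $C_2$ be a large constant. Suppose that $r\ge C_2r_*$. According to which term attains the minimum, Theorem 1 gives $E=0$, $E\lesssim1/r$, or $E\lesssim\sqrt M/r^2$. (In the last case, $r\ge\epsilon^{-1/2}$ implies $\Lambda\le M$.) Each case yields $E\le\epsilon$.

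Suppose now that $r\le r_*/C_2$. Then $n\ge4500dr$, and
$$\log(e+n/(dr))\ge\log(e+n\sqrt\epsilon/d)-\tfrac14\log M\ge\tfrac34M .$$
Hence $E\gtrsim\min\{1/r,\sqrt M/r^2\}\ge C_2\epsilon$, so $E>\epsilon$. ∎

In particular, $(Cd^{1/4}/\sqrt\epsilon)^d$ LPs suffice at every width. For $\epsilon\le d^{-1/2}$, only the constant $C$ can be improved.

### C. Multi-Layer Networks

Neurons in later layers do not switch on hyperplanes, so Lemma 3 no longer applies. We instead obtain $A(x)$ from exponential tilts of a log-concave density, a device used by Klartag [15] and by Bubeck and Eldan [16]. Write
$$\delta_xg(v)=g(x+v)+g(x-v)-2g(x).$$

**Lemma 5** (Simultaneous flattening). *Let $\mathcal D=\mathcal X-\mathcal X$. Let $g_1,\dots,g_N$ be convex functions on $\mathbb R^d$ whose Lipschitz constants for $\|\cdot\|_{\mathcal D}$ sum to at most one. For every $R\ge1$, the set $\mathcal X$ is covered by at most $(CR)^d$ sets $x+\mathcal B$, where $\mathcal B$ is a symmetric polytope depending on $x$ and*
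$$\sum_a\sup_{v\in\mathcal B}\delta_xg_a(v)\lesssim\min\{1/R,\ d/R^2\}.$$

*Proof.* If $R<d$, translates of $\mathcal D/R$ suffice. Let $R\ge d$, and translate so that $0\in\mathcal X\subseteq\mathcal D$. Put $g_0=2\|\cdot\|_{\mathcal D}$, $F=\sum_{a\ge0}g_a$, and
$$\Psi(\xi)=\log\int e^{\xi^\top y-R^2F(y)}\,dy,\qquad\Xi=\{\xi:\Psi(\xi)<\infty\}.$$
The convex set $\Xi$ contains $0$. Integrable log-concave functions decay exponentially, so $\Xi$ is open. Since $F$ is $3$-Lipschitz, we also have $\Xi\subseteq3R^2\mathcal D^\circ$.

On $\Xi$, the gradient and Hessian of $\Psi$ are the mean and covariance of the normalized integrand. For each $x$, the function $\Psi(\xi)-\xi^\top x$ is lower semicontinuous. It tends to infinity with $\|\xi\|_2$, as one sees by restricting the integral to a ball around $x$. It therefore attains its minimum, and $\nabla\Psi\colon\Xi\to\mathbb R^d$ is a diffeomorphism.

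Let $Y$ have the tilted density with mean $x$, and let $A(x)$ be its covariance. Put $\mathcal E(x)=\{v:v^\top A(x)^{-1}v\le1\}$.

*Second differences.* For $U(y)=R^2F(y)-\xi^\top y$, convexity and integration by parts give
$$R^2\big(\mathbb EF(Y)-F(x)\big)=\mathbb EU(Y)-U(x)\le\mathbb E\,\nabla U(Y)^\top(Y-x)=d .$$
Fix $g=g_a$ and $v\in\frac14\mathcal E(x)$. Subtracting an affine function changes neither $\delta_xg$ nor $\mathbb Eg(Y)-g(x)$, so assume that $g\ge0=g(x)$. For a subgradient $s$ of $g$ at $x+v$, we have $g(Y)\ge g(x+v)$ whenever $s^\top(Y-x)\ge s^\top v$. By (F5), this event has probability at least $1/e-1/4>1/10$. Thus $g(x+v)\le10\,\mathbb Eg(Y)$, and the same holds for $-v$. Summing over $a$,
$$\sum_{a\ge0}\ \sup_{v\in\mathcal E(x)/4}\delta_xg_a(v)\le20\big(\mathbb EF(Y)-F(x)\big)\le20d/R^2 .\tag{7}$$
Because $\delta_xg_0(v)\ge4\|v\|_{\mathcal D}-4\|x\|_{\mathcal D}$, this also shows that $x+\frac14\mathcal E(x)\subseteq7\mathcal D$ for $x\in\mathcal X$.

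*Slow variation.* Let $A_t=A(x+tv)$, and let $Z$ be the corresponding centered random vector. The tilt $\xi$ has derivative $A_t^{-1}v$ in $t$. For every vector $s$, Cauchy–Schwarz and (F5) give
$$\Big|\frac{d}{dt}s^\top A_ts\Big|=\big|\mathbb E[(s^\top Z)^2\,v^\top A_t^{-1}Z]\big|\lesssim(s^\top A_ts)\,(v^\top A_t^{-1}v)^{1/2}.$$
Let $v\in\theta\mathcal E(x)$. As long as $A_t\succeq A_0/2$, the logarithmic derivative of $s^\top A_ts$ is at most $C\theta$ in absolute value. For a small absolute $\theta\le1/4$, continuity then gives $A_0/2\preceq A_t\preceq2A_0$ on $[0,1]$.

*Number of parts.* Apply Lemma 2 with $\mathcal B(x)=\frac\theta2\mathcal E(x)$, $\kappa=2$, and $\mathcal Y=7\mathcal D$. The substitution $x=\nabla\Psi(\xi)$ gives $\int_{\mathbb R^d}(\det A)^{-1}=\operatorname{vol}\Xi$. By Cauchy–Schwarz and (F2), the number of sets is at most
$$\frac{C^d}{\omega_d}\int_{7\mathcal D}(\det A)^{-1/2}\le\frac{C^d}{\omega_d}\sqrt{\operatorname{vol}(7\mathcal D)\operatorname{vol}(3R^2\mathcal D^\circ)}\le(CR)^d .$$
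Finally, enlarge each $\frac\theta2\mathcal E(x)$ to a symmetric polytope inside $\theta\mathcal E(x)$, and use (7). ∎

For deep networks, the role of $V$ is played by the path norm
$$V_K=|c|^\top|W^{[K-1]}|\cdots|W^{[1]}|\,(u^{[1]}-l^{[1]}),$$
where absolute values are entrywise and $[l^{[1]},u^{[1]}]$ are the first-layer ranges over $\mathcal X$.

**Theorem 2** (Arbitrary depth). *With $r=p^{1/d}$, every $K$-layer network satisfies*
$$\Delta_p\lesssim K\,V_K\min\{1/r,\ d/r^2\}.$$
*If the ranges on each part are instead computed layer by layer from the LP of the preceding layers, the bound holds with $2^K$ in place of $K$. Conversely, for all $K$, $d$, and $p$, some network has $\Delta_p\gtrsim V_K\min\{1/r,\sqrt d/r^2\}>0$.*

*Proof.* Define
$$\lambda^{[1]}=u^{[1]}-l^{[1]},\quad\lambda^{[k+1]}=|W^{[k]}|\lambda^{[k]},\qquad\beta^{[K]}=|c|,\quad\beta^{[k]}=|W^{[k]}|^\top\beta^{[k+1]}.$$
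Then $\beta^{[k]\top}\lambda^{[k]}=V_K$ for every $k$.

We use the difference-of-convex decomposition of [17]. Put $P^{[1]}=\hat z^{[1]}$, $N^{[1]}=0$, and $M^{[k]}=\max\{P^{[k]},N^{[k]}\}$. Writing $W^{[k]}=W_+-W_-$ in positive and negative parts, set
$$P^{[k+1]}=W_+M^{[k]}+W_-N^{[k]}+b^{[k]},\qquad N^{[k+1]}=W_+N^{[k]}+W_-M^{[k]} .$$
By induction, $\hat z^{[k]}=P^{[k]}-N^{[k]}$, and the functions $P_i^{[k]}$, $N_i^{[k]}$, $M_i^{[k]}$ are convex and $\lambda_i^{[k]}$-Lipschitz for $\|\cdot\|_{\mathcal X-\mathcal X}$.

Fix a neuron with range $[l,u]$ over $\mathcal X\cap(x+\mathcal B)$, and put $\zeta=(\min\{u,-l\})_+$. If $\hat z(x)\le0$, the nonnegative function $\hat z_+=M-N$ vanishes at $x$. Hence
$$\hat z(x+v)_+\le\delta_x(M-N)(v)\le\delta_xM(v).$$
If $\hat z(x)\ge0$, the same argument applies to $(-\hat z)_+=M-P$. In both cases, $\zeta\le\sup_{\mathcal B}\delta_xM$.

Let $\eta^{[k]}$ be the largest entrywise deviation between relaxed and true activations at a common input, over the LP of the first $k$ layers. Then $\eta^{[0]}=0$ and $\eta^{[k]}\le|W^{[k-1]}|\eta^{[k-1]}+\zeta^{[k]}$. The error on the part is thus at most $\sum_k\beta^{[k]\top}\zeta^{[k]}$. The functions $\beta_i^{[k]}M_i^{[k]}$ have Lipschitz constants summing to at most $KV_K$, so Lemma 5, after scaling, proves the first claim.

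The endpoints computed by LP differ from the exact ones by at most $|W^{[k-1]}|\eta^{[k-1]}$. With these endpoints, the recursion becomes $\eta^{[k]}\le2|W^{[k-1]}|\eta^{[k-1]}+\zeta^{[k]}$. Applying Lemma 5 to the functions $2^{K-k}\beta_i^{[k]}M_i^{[k]}$ proves the second claim.

For the converse, take the network of Proposition 3 with $k=\lfloor\min\{d,r^2\}\rfloor$ and append identity layers. This leaves every relaxation value unchanged and gives $V_K=4$. ∎

## VI. Illustrative Example

The recursive scheme of [1] splits a part along the neuron with the largest score $(c_i)_+\gamma_i$ on that part. We show that its true error has no width-independent rate of decay.

Fix $p$, and let $\mathcal X=[0,1]^2$ and $m=p(p+1)$. Take $p$ vertical neurons $x_1-j/(p+1)$, $j=1,\dots,p$, each of cost $1/p$. Add $m$ copies of the horizontal neuron $x_2-1/2$, each of cost $1/m$. Give every neuron a duplicate of opposite cost, so that $f^*(\mathcal X)=0$ and $V=2$.

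Call a full-height strip *wide* if it is a union of at least two of the $p+1$ grid columns. On a wide strip, every unstable vertical neuron of positive cost has score at least $1/(2m)$. Horizontal neurons have score at most $1/(4m)$. The scheme therefore cuts wide strips only vertically, and one of them survives as long as there are at most $p$ parts.

On that strip, the horizontal pairs give $\hat f^*\ge1/4$. The error is thus at least $V/8$, in whatever order the parts are processed. On the same instance, Proposition 1 gives error $O(V/p)$.

## VII. Conclusions

We have determined, up to absolute constants, the minimax error of partitioned LP certification for one-layer networks, and we have shown that the exponent $2/d$ is optimal at every depth. The optimality is over the worst instance of a given size $V$. For a particular instance and small $p$, the bound of [1] can be smaller, especially when the neurons are barely unstable. Our constants are large, and only the partition of Proposition 1 is explicit. For multi-layer networks, a factor of at most $CK\sqrt d$ still separates the upper and lower bounds.
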